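# Almost positive operators and well-posedness for parametric strong vector quasi-variational inequality problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this article, we ask whether well-posedness of a strong vector quasi-variational inequality problem with bounded data, required along every direction of the ordering cone and under all linear perturbations, is equivalent to Tykhonov well-posedness of its gap function. For orthant problems, whose constraint sets are translates of the positive part of the unit ball, this depends on whether almost positive operators are close to positive operators. We show that they need not be. For every ε > 0, there is a Euclidean contraction which maps each nonnegative unit vector to within ε of the orthant, but lies at distance at least 1 − ε from every nonnegative matrix. We also find the sharp exponent of the dimension for operators from $\ell_p^N$ to $\ell_q^N$. For orthant problems between infinite-dimensional spaces $L^p$ and $L^q$, the equivalence holds exactly when $p=1$ or $q=\infty$. Among ordering lattices with a quasi-interior point, it holds for all orthant problems exactly when the cone has nonempty interior. As an application, we give a counterexample in $\ell^2$ with a monotone linear mapping and a fixed constraint set.

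**Mathematics subject classification:** 49K40; 90C31; 47B65; 46B42.

**Keywords:** strong vector quasi-variational inequality, well-posedness, gap function, almost positive operator, Banach lattice

## 1 Introduction

Well-posedness in the sense of Tykhonov [1] requires points of small residual to be close to the solution. For suitable classes of convex problems, it is equivalent to continuous dependence on the data [2]. The concept has been carried over to scalar equilibrium problems [3] and to weak vector equilibrium problems [4,5]. In the vector case, an interior point of the ordering cone $C$ is used to define approximate solutions and scalar gap functions.

The natural cones of infinite-dimensional $\ell^p$ and $L^p$, $p<\infty$, have no interior points. For this reason, Li and Wang [6] studied parametric strong vector quasi-equilibrium problems. They relaxed the condition $f(x,y)\in C$ to $f(x,y)+\varepsilon e\in C$, where $e\in C$, and characterized the resulting well-posedness by upper semicontinuity and by a measure of noncompactness. Chen and Liou [7] treated systems of parametric strong problems.

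These criteria are stated in terms of the relaxed solution sets. A numerical method, however, usually controls the distance from $f(x,y)$ to $C$. One would therefore like to know whether well-posedness in the sense of [6], imposed for all directions $e$ and all linear perturbations, guarantees convergence when that distance tends to zero.

For variational inequalities over orthants, this leads to a stability question of Ulam type. If $\|A\|\le1$ and $\|(Ax)^-\|\le\varepsilon\|x\|$ for all $x\ge0$, must $A$ be close to a positive operator? The closest work known to us is that of Oikhberg and Tradacete [8]. They studied the corresponding question for disjointness preserving operators and also considered operators which almost preserve order. Classical results on nonregular operators [9] do not settle our question, since a nearest positive operator need not be the positive part of $A$. Gaps between the usual and the nonnegative factorizations of a matrix [10,11] are also related, but here $\|A\|$ has to stay bounded.

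In this article, we answer both questions for the classical spaces. Theorem 3.1 gives the failure of stability for matrices, with the sharp exponent of the dimension and, in the Euclidean case, the largest possible distance. Theorems 3.2 and 3.3 give the consequences for orthant problems. Theorem 3.4 treats constraint sets containing balls of a fixed radius, with values in an infinite-dimensional $L^q$, $q<\infty$. There the equivalence holds exactly when the decision space has nontrivial type. Section 4 contains applications to monotone problems and to operator theory.

Several ideas in the proofs are borrowed. These are sampling from a high-dimensional geometric graph [12], low-degree truncation of a density [13], sparse approximation of convex combinations [14], the variational formula for tail means [15], and Maurey's empirical method [16].

## 2 Preliminaries

Throughout, $X$ is a real Banach space and $Y$ is a nonzero real Banach lattice with positive cone $C$. Thus $\operatorname{dist}(v,C)=\|v^-\|$. Measures are σ-finite, and $p'$ is the exponent conjugate to $p$. We write $B_X$ for the closed unit ball, and $B_X^+$ for its positive part when $X$ is a lattice. The space $L_N^p$ is $\mathbb R^N$ with the $L^p$ norm of the uniform probability measure.

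Let $K:X\to2^X$ have closed convex values of uniformly bounded diameter, and put $D=\{x:x\in K(x)\}$. Let $G:X\to L(X,Y)$ be bounded on $D$. For a parameter $T\in L(X,Y)$, consider the problem of finding $x\in D$ such that

$$(G(x)+T)(y-x)\in C,\qquad\forall y\in K(x).$$

We denote this family by (PSVQVIP), and its solution set for $T=0$ by $S$. We call it an *orthant problem* if $X$ is a Banach lattice and every $K(x)$ is a translate of $B_X^+$.

**Definition 2.1.** Let $e\in C$. A sequence $\{x_n\}\subseteq D$ is *$e$-approximating* if there are $T_n\to0$ in norm and $0\le\varepsilon_n\to0$ such that

$$(G(x_n)+T_n)(y-x_n)+\varepsilon_ne\in C,\qquad\forall y\in K(x_n).$$

The problem is *well-posed along $e$* if $S$ is a singleton and every such sequence converges to its element. It is so *in the generalized sense* if $S\ne\emptyset$ and every such sequence has a subsequence converging to a point of $S$.

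**Remark 2.1.** These are the notions of [6] at the parameter value $T=0$, for a constant direction and a fixed cone. The mapping $K$ is not perturbed.

**Definition 2.2.** The *gap function* is

$$r(x)=\sup_{y\in K(x)}\operatorname{dist}\big(G(x)(y-x),C\big),\qquad x\in D.$$

*Tykhonov well-posedness* and its generalized form are defined as above, using all sequences in $D$ with $r(x_n)\to0$. A problem has the *gap characterization* if well-posedness along every $e\in C$ is equivalent to Tykhonov well-posedness, both in the ordinary and in the generalized sense.

**Definition 2.3.** Let $Z\subseteq X$ be bounded and $A\in L(X,Y)$. A *correction* of $A$ on $Z$ is a pair $(T,b)\in L(X,Y)\times C$ with $(A+T)z+b\ge0$ for all $z\in Z$. Put

$$d_Z(A)=\sup_{z\in Z}\|(Az)^-\|,\qquad c_Z(A)=\inf\{\|T\|+\|b\|:(T,b)\text{ is a correction}\}.$$

Clearly $d_Z(A)\le\max\{1,\sup_Z\|z\|\}\,c_Z(A)$. When $Z=B_X^+$, we omit the subscript and write $\delta(A)$ for the distance from $A$ to the positive operators. Then $d(A)\le c(A)\le\delta(A)$.

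**Lemma 2.1.** *For $x\in D$, put $\tilde r(x)=c_{K(x)-x}(G(x))$.*

(i) *Every $e$-approximating sequence satisfies $\tilde r(x_n)\to0$, and hence $r(x_n)\to0$.*

(ii) *If $r(x_n)\to0$ always implies $\tilde r(x_n)\to0$, then the gap characterization holds. In particular, it holds if $\operatorname{int}C\neq\emptyset$.*

**Proof.** Assertion (i) is immediate, and it gives one implication in the gap characterization. For the other, let $r(x_n)\to0$. Every subsequence has a further subsequence admitting corrections with $\|T_k\|+\|b_k\|\le4^{-k}$. Put $e=\sum_k2^kb_k$. Since $b_k\le2^{-k}e$, this further subsequence is $e$-approximating, and both equivalences follow. Finally, if $e+B_Y\subseteq C$, then $c_Z\le\|e\|d_Z$. ∎

We shall use Hoeffding's inequality and the following results.

**Lemma 2.2.**

(i) [17] *Let $Q=\{-1,1\}^n$ carry the uniform measure and the characters $\chi_I$, $I\subseteq\{1,\dots,n\}$. For $s\ge2$,*
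$$\|g\|_s^2\le\sum_I(s-1)^{|I|}\hat g(I)^2 .$$
*For $0<\rho<1$, the operator $\mathsf N_\rho\chi_I=\rho^{|I|}\chi_I$ is positive, and $\langle\mathsf N_\rho F,F'\rangle\le\|F\|_{1+\rho}\|F'\|_{1+\rho}$.*

(ii) [18] *If $Y$ is infinite dimensional and has finite cotype, there is $q<\infty$ such that, for every $N$, some lattice embedding $J:L_N^q\to Y$ satisfies $\|a\|\le\|Ja\|\le2\|a\|$.*

(iii) [19] *If $X$ is infinite dimensional and $p_X$ is the supremum of its Rademacher types, then $X$ contains 2-isomorphic copies of $\ell_{p_X}^n$ for all $n$.*

(iv) [20, Section 2.1] *If $\|\sum y_j\|\le\kappa\max\|y_j\|$ for a fixed $\kappa$ and all finite disjoint families in $C$, then $Y$ is lattice isomorphic to a closed sublattice of a space of continuous functions on a compact set.*

If $y_1,\dots,y_m\in C$ are disjoint and $0\le\xi\in Y^*$, the formula $\xi_j(y)=\sup_k\xi(y\wedge ky_j)$, $y\ge0$, defines positive functionals with

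$$\sum_j\xi_j\le\xi,\qquad \xi_j(y_j)=\xi(y_j),\qquad\xi_j(y_i)=0\quad(i\ne j).\tag{2.1}$$

## 3 Well-posedness for (PSVQVIP)

### 3.1 Almost positive matrices

We approximate $\mathsf N_\rho$ by a moderately bounded kernel and restrict that kernel to two random samples of the cube. The samples are large enough to inherit approximate positivity. They are too small to contain a pair of points with correlation near $\rho$, and this excludes nearby nonnegative matrices.

**Lemma 3.1.** *Let $0<\gamma\le1/8$. There is $\rho\in(0,\gamma)$ with the following property. For large $N$, put*

$$M=N^\gamma,\qquad n=\lceil2400\rho^{-2}\log N\rceil .$$

*Then there is $h:Q\to[-M,M]$ with $|\hat h(I)-\rho^{|I|}|\le2N^{-2}$ for all $I$.*

**Proof.** Put $s=2+4/\gamma$, and choose $\rho<\gamma$ with $2401s\rho^{\gamma/4}\le\gamma/2$. Let

$$k=\Big\lfloor\frac{2\log N}{\log(1/\rho)}\Big\rfloor,\qquad\lambda=\rho^{-\gamma/4},\qquad h_0=\sum_{|I|\le k}\rho^{|I|}\chi_I .$$

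By Lemma 2.2(i),

$$\|h_0\|_s^2\le\sum_{j\le k}\binom nj(s\rho^2)^j\le\lambda^k\exp(ns\rho^2/\lambda)\le N^{\gamma/2}N^{\gamma/2}=M .$$

Let $h$ be $h_0$ truncated at $\pm M$. Then

$$\|h-h_0\|_1\le M^{1-s}\|h_0\|_s^s\le M^{1-s/2}=N^{-2}.$$

Since also $\rho^{k+1}\le N^{-2}$, the assertion follows. ∎

Below, $vw$ denotes the coordinatewise product in $Q$.

**Lemma 3.2.** *In the setting of Lemma 3.1, let $\mathcal H$ be the convex hull of the functions $v\mapsto\pm h(vw)$, $w\in Q$. Let $v_1,\dots,v_N$ be independent uniform points of $Q$. With probability tending to one, the following holds. For every $\Phi\in\mathcal H$ and every index set $I$ with $|I|=\alpha N\ge M^4$, there is a probability density $F\le2/\alpha$ on $Q$ such that*

$$\frac1{|I|}\sum_{i\in I}\Phi(v_i)\le\mathbb E(F\Phi)+3 .$$

**Proof.** Put $l=\lceil2M^2(n+1)\rceil$, and let $\mathcal H_0$ consist of all averages of $l$ generators of $\mathcal H$. Sample $l$ generators according to a convex representation of $\Phi\in\mathcal H$. The probability that their average differs from $\Phi$ by more than 1 somewhere on $Q$ is at most $2^{n+1}e^{-l/(2M^2)}<1$. Thus $\mathcal H_0$ is a 1-net of $\mathcal H$ in the uniform norm.

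Put $m=(n+1)(l+1)$. There are at most $2^m$ pairs $(\Phi,t)$ with $\Phi\in\mathcal H_0$ and $t\in\Phi(Q)$. For each pair, $0\le(\Phi-t)^+\le2M$. Since $e^x\le1+2x$ on $[0,1]$, the exponential Markov inequality gives

$$\sum_{i=1}^N(\Phi(v_i)-t)^+\le2N\,\mathbb E(\Phi-t)^++2Mm$$

except with probability $e^{-m}$. So these inequalities hold simultaneously with probability tending to one. Moreover, $2Mm\le M^4$ for large $N$. Hence

$$\frac1{|I|}\sum_{i\in I}\Phi(v_i)\le t+\frac2\alpha\mathbb E(\Phi-t)^++1 .$$

Choose $t$ with $\mathbb P(\Phi>t)\le\alpha/2\le\mathbb P(\Phi\ge t)$. Let $F$ equal $2/\alpha$ on $\{\Phi>t\}$, zero on $\{\Phi<t\}$, and the constant on $\{\Phi=t\}$ for which $\mathbb EF=1$. The right-hand side is then $\mathbb E(F\Phi)+1$. Passing from $\mathcal H_0$ to $\mathcal H$ costs at most 2. ∎

**Theorem 3.1.** *Let $1\le p,q\le\infty$ and $\theta=\min\{1/p',1/q\}$.*

(i) *Every $A:L_N^p\to L_N^q$ satisfies $\delta(A)\le N^\theta d(A)$.*

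(ii) *If $\theta>0$, then for every $\eta>0$ there is $c_0>0$ such that, for all large $N$, some $A:L_N^p\to L_N^q$ satisfies*
$$\|A\|\le1,\qquad d(A)\le N^{-\theta+\eta},\qquad\delta(A)\ge c(A)\ge c_0 .$$
*The bound $c(A)\ge c_0$ holds even when $A$ is regarded as an operator from $L_N^\infty$ to $L_N^1$.*

(iii) *For every $\varepsilon>0$, there are $N$ and $A:L_N^2\to L_N^2$ with $\|A\|\le1$, $d(A)\le\varepsilon$ and $\delta(A)\ge1-\varepsilon$.*

**Proof.** (i) We may use the lattice isometric spaces $\ell_p^N$ and $\ell_q^N$. Let $A^-$ be the entrywise negative part of $A$. Its columns have $\ell_q$ norm at most $d(A)$, so $\|A^-\|\le N^{1/p'}d(A)$. Testing on vectors supported by the negative entries of a row shows that its rows have $\ell_{p'}$ norm at most $d(A)$. Hence also $\|A^-\|\le N^{1/q}d(A)$.

(ii) Apply Lemma 3.1 with $\gamma=\min\{\eta,\theta\}/8$. Take independent uniform points $v_1,\dots,v_N,w_1,\dots,w_N$ of $Q$, and define

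$$a_{ij}=h(v_iw_j)+7,\qquad(Ay)_j=\frac1N\sum_ia_{ij}y_i .$$

Each event used below has probability tending to one.

*Step 1: rectangles.* Let $|I|=\alpha N$ and $|J|=\beta N$ both be at least $M^4$, and fix a sign. Apply Lemma 3.2 to the points $v_i$ and the function $\pm|J|^{-1}\sum_{j\in J}h(\cdot\,w_j)$, obtaining a density $F\le2/\alpha$. Apply it again to the points $w_j$ and the function $\pm\mathbb E_vF(v)h(v\,\cdot)$, obtaining a density $F'\le2/\beta$. Then

$$\pm\frac1{|I||J|}\sum_{I\times J}h(v_iw_j)\le\pm\mathbb E_{v,w}F(v)F'(w)h(vw)+6 .$$

By Parseval's identity, the expectation differs from $\langle\mathsf N_\rho F,F'\rangle$ by at most $2N^{-2}\|F\|_2\|F'\|_2\le4/N$. By Lemma 2.2(i),

$$0\le\langle\mathsf N_\rho F,F'\rangle\le(4/(\alpha\beta))^\rho .$$

Thus the average of $a_{ij}$ over $I\times J$ lies in $[0,16(\alpha\beta)^{-\gamma}]$.

If instead $I,J$ are nonempty and one has fewer than $M^4$ elements, then $\alpha\beta\le N^{-1/2}$ and $\alpha\beta\le M^4(\alpha+\beta)/N$. Since $-M\le a_{ij}\le8M$, in all cases we obtain

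$$\langle A1_I,1_J\rangle\ge-\frac{M^5}N(\alpha+\beta),\qquad|\langle A1_I,1_J\rangle|\le16(\alpha\beta)^{1-2\gamma}.\tag{3.1}$$

*Step 2: norm and defect.* Let $y\in B^+_{L_N^p}$ and $\xi\in B^+_{L_N^{q'}}$. Integrating the first inequality in (3.1) over the level sets of $y$ and $\xi$ gives

$$\langle Ay,\xi\rangle\ge-\frac{M^5}N\big(\|y\|_1\|\xi\|_\infty+\|y\|_\infty\|\xi\|_1\big)\ge-2N^{5\gamma-\theta}.$$

Hence $d(A)\le N^{\eta-\theta}$ for large $N$.

The level sets at height $t$ have measure at most $\min\{1,t^{-p}\}$ and $\min\{1,t^{-q'}\}$, respectively. Since $2\gamma<\theta$, both $p(1-2\gamma)$ and $q'(1-2\gamma)$ exceed 1. Integrating the second inequality in (3.1) therefore bounds $|\langle Ay,\xi\rangle|$ independently of $N$. Splitting vectors into positive and negative parts gives such a bound for $\|A\|$.

*Step 3: corrections.* Put

$$m_{ij}=\frac\rho{20}-\frac1n\sum_{l=1}^nv_i(l)w_j(l).\tag{3.2}$$

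We have $\mathbb P(m_{ij}<0)\le e^{-n\rho^2/800}\le N^{-3}$, so we may assume that all $m_{ij}\ge0$. By Lemma 3.1,

$$\mathbb E\,a_{ij}m_{ij}=\frac{8\rho}{20}-\rho+o(1).$$

These products are $O(M)$, and two of them are independent unless they share a row or a column. Their average thus has variance $O(M^2/N)$. We may therefore assume that $N^{-2}\sum a_{ij}m_{ij}\le-\rho/2$.

For any operator $T$ with kernel $(t_{ij})$, formula (3.2) gives

$$\Big|N^{-2}\sum t_{ij}m_{ij}\Big|\le(1+\rho/20)\|T\|_{L^\infty_N\to L^1_N}.\tag{3.3}$$

Let $(T,b)$ correct $A$ on $[0,1]^N$. Use the $j$th coordinate of the correction inequality at the vector $(m_{ij}/2)_i$, and average over $j$. This yields

$$0\le-\rho/4+\|T\|_{L^\infty_N\to L^1_N}+\|b\|_1 .$$

A correction for $L_N^p\to L_N^q$ is also one on $[0,1]^N$, and its norms dominate those displayed. Dividing $A$ by a constant independent of $N$ proves (ii).

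(iii) Fix $\rho\in(0,1)$ and $k\ge1$, and let $n\to\infty$. Let $\mathcal P\subseteq L^2(Q)$ be the space of polynomials of degree at most $k$, with dimension $\Delta$ and orthogonal projection $\Pi$. Take two samples as before, now of size $N=\Delta^4$. Let $U,V:\mathcal P\to L_N^2$ be the restrictions to the points $v_i$ and $w_j$.

Elements of $B_{\mathcal P}$ are bounded by $\sqrt\Delta$. Apply Hoeffding's inequality to $(P^+)^2$, for $P$ in a $\Delta^{-2}$-net of size at most $(3\Delta^2)^\Delta$. With probability tending to one,

$$\|(UP)^\pm\|=\|P^\pm\|+o(1),\qquad\|(VP)^\pm\|=\|P^\pm\|+o(1)$$

uniformly on $B_{\mathcal P}$. In particular, $U^*U$ and $V^*V$ are within $o(1)$ of the identity. Put $A=V\mathsf N_\rho U^*$, so that $\|A\|\le1+o(1)$.

If $y\in B^+_{L^2_N}$, then $\langle U^*y,P\rangle\le\|P^+\|+o(1)$ on $B_{\mathcal P}$. Since $P\mapsto\|P^+\|$ is the support function of $\Pi(B^+_{L^2(Q)})$, there is $g\in B^+_{L^2(Q)}$ with $\|U^*y-\Pi g\|=o(1)$, uniformly in $y$. As $\mathsf N_\rho\Pi g$ lies within $\rho^{k+1}$ of $\mathsf N_\rho g\ge0$, we get $d(A)\le\rho^{k+1}+o(1)$.

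Now use (3.2) with $n^{-1/4}$ in place of $\rho/20$. Since $N$ is polynomial in $n$, all $m_{ij}$ are again nonnegative with probability tending to one. Their pairing with the kernel of $A$ is

$$n^{-1/4}\langle AU1,V1\rangle-\frac1n\sum_l\langle AU\chi_{\{l\}},V\chi_{\{l\}}\rangle=-\rho+o(1).$$

The analogue of (3.3) gives $\delta(A)\ge\rho-o(1)$. It remains to choose $\rho$ close to 1, then $k$ large, then $n$ large, and to divide by $\max\{1,\|A\|\}$. ∎

### 3.2 Gap characterization for orthant problems

**Lemma 3.3.** *Let $X$ be infinite dimensional, and let $Z\ni0$ be bounded, closed and convex. Assume that*

(i) *some $x^*\in X^*$ is nonnegative on $Z$ and equals 1 at some $z_0\in Z$;*

(ii) *there are uniformly bounded $A_n\in L(X,Y)$ with $d_Z(A_n)\to0$ and $c_Z(A_n)\ge c_0>0$.*

*Then there is a bounded Lipschitz $G$ such that the problem with $K(x)=x+Z$ is well-posed along every $e\in C$, but is not Tykhonov well-posed, even in the generalized sense.*

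**Proof.** Take $x_0=0$ and unit vectors $x_n$, $n\ge1$, at mutual distances greater than $1/2$. Choose uniformly Lipschitz functions $\phi_n:X\to[0,1]$ which equal 1 on $B(x_n,1/8)$ and vanish outside $B(x_n,1/4)$. Fix a unit vector $v\in C$, and put

$$\psi(x)=\min\{1,8\inf_{n\ge0}\|x-x_n\|\},\qquad\Lambda=1+\sup_n\|A_nz_0\|,$$

$$G(x)z=\sum_{n\ge1}\phi_n(x)A_nz-\Lambda\psi(x)x^*(z)v .$$

On $B(x_n,1/8)$, $n\ge1$, we have $G(x)z\le A_nz$ for $z\in Z$, so $\tilde r(x)\ge c_0$. Testing at $z_0$ gives $r(x)\ge1$ outside all the balls $B(x_n,1/8)$, $n\ge0$, and $r(x)\ge8\|x\|$ on $B(0,1/8)$. Also $G(0)=0$.

Thus $S=\{0\}$, and by Lemma 2.1(i) every $e$-approximating sequence tends to 0. However, $r(x_n)=d_Z(A_n)\to0$, and $\{x_n\}$ has no convergent subsequence. ∎

**Theorem 3.2.** *Let $X$ and $Y$ be infinite-dimensional Banach lattices.*

(i) *If $X^*$ and $Y$ have finite cotype, then some orthant problem with bounded Lipschitz $G$ is well-posed along every $e\in C$, but is not Tykhonov well-posed in the generalized sense.*

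(ii) *If $X=L^p(\mu)$ and $Y=L^q(\nu)$, where $1\le p,q\le\infty$, then all orthant problems have the gap characterization if and only if $p=1$ or $q=\infty$.*

**Proof.** (i) Take $J:L_N^q\to Y$ from Lemma 2.2(ii). Extend the functional $Ja\mapsto N^{-1}\sum a_j$ to a positive functional $\xi$ of norm at most 1. Apply (2.1) to the images of the coordinate vectors. Then $Ry=(N\xi_j(y))_j$ defines a positive contraction $R:Y\to L_N^1$ with $RJ=\mathrm{id}$. In the same way, obtain $J_1:L_N^{p'}\to X^*$ and $R_1:X^*\to L_N^1$, where $p'<\infty$.

Let $A$ be given by Theorem 3.1(ii), with $\eta<\theta$, and put $\tilde A=JAJ_1^*|_X$. Then $\|\tilde A\|\le4$ and $d(\tilde A)\le4d(A)$. If $(T,b)$ corrects $\tilde A$, then

$$AJ_1^*x+RTx+Rb\ge0,\qquad x\in B_X^+ .$$

The set $B_X^+$ is weak\* dense in $B_{X^{**}}^+$, since both have the support function $x^*\mapsto\|(x^*)^+\|$. So the inequality extends to $B^+_{X^{**}}$, with $(RT)^{**}$ in place of $RT$.

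Substituting $x=R_1^*y$, $y\in[0,1]^N$, gives a correction of $A:L_N^\infty\to L_N^1$. Hence $\|T\|+\|b\|\ge c_0$. Now apply Lemma 3.3 with $Z=B_X^+$.

(ii) Necessity follows from (i). If $q=\infty$, then $\operatorname{int}C\ne\emptyset$, and Lemma 2.1 applies.

Let $p=1$ and $q<\infty$. Suppose that $Z=B_X^+-z$, where $z\in B_X^+$, and that $d_Z(A)=\varepsilon$. Then $\|(Az)^+\|\le\varepsilon$, and the operator $A'y=Ay-(\int y\,d\mu)Az$ satisfies $d(A')\le\varepsilon$. For $y\ge0$, use the Riesz–Kantorovich formula

$$Ty=\sup\Big\{\sum_i(A'y_i)^-:\ y=\sum_iy_i,\ y_i\ge0\Big\}.$$

These finite sums form an upward directed set of norm at most $\varepsilon\|y\|$, so they converge in $L^q$. Thus $T$ extends to a positive operator with $\|T\|\le\varepsilon$ and $A'+T\ge0$. The pair $(T,(Az)^++Tz)$ corrects $A$ on $Z$. Hence $c_Z(A)\le3\varepsilon$, and Lemma 2.1 applies again. ∎

The next theorem removes the cotype assumption on $Y$. Recall that $a\in C$ is *quasi-interior* if it generates a dense ideal. Every separable Banach lattice has such a point.

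**Theorem 3.3.** *There is a separable reflexive Banach lattice $X_0$ with the following property. If $Y$ has a quasi-interior point, then all orthant problems in $X_0$ with values in $Y$ have the gap characterization if and only if $\operatorname{int}C\neq\emptyset$.*

**Proof.** Sufficiency is Lemma 2.1. To define $X_0$, let $\Gamma=\mathbb F_2^k$, and give

$$\{(a_1,a_2,a_3)\in\Gamma^3:a_1+a_2+a_3=0\}$$

the uniform measure. Put $x_{l,a}=2^k1_{\{a_l=a\}}$ for $l=1,2,3$ and $a\in\Gamma$. Let $E_k$ be the lattice of functions on this set whose unit ball is the convex hull of the order intervals $[-x_{l,a},x_{l,a}]$. Then $B_{E_k}^+$ is the convex hull of the intervals $[0,x_{l,a}]$. Put

$$X_0=\big(L^2[0,1]\oplus E_1\oplus E_2\oplus\cdots\big)_{\ell^2}.$$

Suppose that $\operatorname{int}C=\emptyset$. By Lemma 3.3, it suffices to find uniformly bounded operators on the summands for which $d$ is arbitrarily small and $c$ is bounded away from zero. We then compose them with the coordinate projections.

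*Case 1: the hypothesis of Lemma 2.2(iv) fails.* Given $\eta>0$, take disjoint $y_1,\dots,y_m\in C$ with $\|\sum y_j\|=1$ and $\|y_j\|\le\eta$. Choose $k$ with $2^k>m$, and distinct nontrivial characters $\chi_1,\dots,\chi_m$ of $\Gamma$. Define

$$w_j=1+\chi_j(a_1)+\chi_j(a_2)+\chi_j(a_3),\qquad Ax=\sum_j\mathbb E[x(2-w_j)]\,y_j .$$

Since $w_j=(1+\chi_j(a_1))(1+\chi_j(a_2))$, it takes only the values 0 and 4, and its mean is 1. Hence $\|A\|\le2$ and $\mathbb E[w_j(2-w_j)]=-2$.

An element of $[0,x_{1,a}]$ has the form $x=g(a_2)x_{1,a}$ with $0\le g\le1$. For it,

$$\mathbb E[x(2-w_j)]=(1-\chi_j(a))\mathbb Eg-(1+\chi_j(a))\hat g(\chi_j)\ge-2|\hat g(\chi_j)| .$$

Using $\sum_j\hat g(\chi_j)^2\le1$ and $|t|\le\sqrt\eta+t^2/\sqrt\eta$, we get $\|(Ax)^-\|\le4\sqrt\eta$. By symmetry and convexity, $d(A)\le4\sqrt\eta$.

Take a positive norm-one functional $\xi$ with $\xi(\sum y_j)=1$, and take $\xi_j$ as in (2.1). We have

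$$w_j=2^{-k}\sum_{a\in\Gamma}\Big(x_{1,a}+\chi_j(a)\sum_{l=1}^3x_{l,a}\Big).$$

Thus $w_j/4\in B_{E_k}^+$. Since $\|\sum\pm\xi_j\|\le1$, also $\sum_j\xi_j(Tw_j)\le4\|T\|$ for every $T$. Any correction therefore satisfies

$$0\le\sum_j\xi_j\big((A+T)w_j/4+b\big)\le-\tfrac12+\|T\|+\|b\| .$$

So $c(A)\ge1/2$.

*Case 2: the hypothesis of Lemma 2.2(iv) holds.* After renorming, $Y$ is a closed sublattice of a space of continuous functions. Let $a$ be quasi-interior. Since $a$ is not interior, there are point evaluations $\xi_n$, normalized in $Y^*$, with $\xi_n(a)\to0$. As $a$ is quasi-interior, $\xi_n\to0$ weak\*.

Choose $v_n\in B_Y^+$ with $\xi_n(v_n)>3/4$. After passing to a subsequence, we have $4^n\xi_n(\sum_{i<n}v_i)<1/8$. The vectors

$$y_n=\Big(v_n-4^n\sum_{i<n}v_i-2^{-n}\sum_i2^{-i}v_i\Big)^+,\qquad n\ge3,$$

are disjoint and have norm at most 1. Moreover, $\lambda_n:=\xi_n(y_n)\ge1/2$, and hence $\xi_n(y_m)=0$ for $m\ne n$.

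Let $0<\varepsilon\le1/2$, and let $I_n\subseteq[0,1]$ be independent sets of measure $\varepsilon^2$. The functions $t_n=\varepsilon^{-1}1_{I_n}-\varepsilon$ are orthogonal. So $Ax=\sum_n\langle x,t_n\rangle y_n$ defines a contraction from $L^2[0,1]$ to $Y$ with $d(A)\le\varepsilon$.

If $(T,b)$ corrects $A$, the functions $s_n=\lambda_nt_n+T^*\xi_n$ satisfy $\|s_n^-\|_2\le\xi_n(b)\to0$ and $\int s_n=\xi_n(T1)\to0$. Hence $\|s_n\|_1\to0$. Pairing $s_n$ with $\varepsilon^{-1}1_{I_n}$ gives $\|T\|\ge(1-\varepsilon^2)/2$. Thus $c(A)\ge3/8$. ∎

### 3.3 Gap characterization for constraint sets with interior

Interior points of the constraint sets can make up for the lack of interior points of $C$.

**Lemma 3.4.** *Let $X$ have type $p\in(1,2]$, and let $Y=L^q(\mu)$, $1\le q<\infty$. Let $Z\subseteq B_X$ be closed and convex and contain a ball $B(y_0,\varrho)$. If $\|A\|\le1$ and $d_Z(A)\le\varepsilon$, where $0<\varepsilon\le1/2$, then*

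$$c_Z(A)\le\kappa_0\big(\log(1/\varepsilon)\big)^{-1/p'},$$

*where $\kappa_0$ depends only on $\varrho$, $p$ and the type constant of $X$.*

**Proof.** Let $\tilde X=\mathbb R\oplus_\infty X$, with type $p$ constant $\tau$. Put

$$\Gamma=\{(t,ty):t\ge0,\ y\in Z\},\qquad z_0=(1,y_0),\qquad\kappa=1+2/\varrho,\qquad F(t,y)=Ay .$$

Then $z+\kappa\|z\|z_0\in\Gamma$ for every $z\in\tilde X$. Since $\Gamma$ is a closed convex cone, also $z+\kappa\operatorname{dist}(z,\Gamma)z_0\in\Gamma$.

Let $\mathcal W\subseteq\tilde X\otimes L^{q'}$ be the convex cone generated by the tensors $z\otimes\xi$ with $z\in\Gamma$ and $\xi\ge0$. Let $\pi$ be the projective norm. We claim that, for every $k\ge1$,

$$\langle F,w\rangle\ge-\beta\pi(w)\quad(w\in\mathcal W),\qquad\beta=(1+\kappa)3^k\varepsilon+2\kappa\tau k^{-1/p'}.\tag{3.4}$$

Let $\pi(w)<1$. Write $w=\mathbb E(z\otimes g)$, where $(z,g)$ is a finitely valued random pair in the unit balls, with the same law as $(-z,-g)$. Put $u=(\mathbb E|g|^{q'})^{1/q'}$, or $u=1$ if $q=1$. Then $\|u\|_{q'}\le1$. Define

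$$h=1+\frac{g+|g|-\mathbb E|g|}u$$

on $\{u>0\}$, and $h=1$ elsewhere. For almost every $\omega$ with $u(\omega)>0$, the random variable $h(\omega)$ is nonnegative, has mean 1 and has $L^{q'}$ norm at most 3. Moreover,

$$\mathbb E[h(\omega)z]=w(\omega)/u(\omega)\in\Gamma .$$

Take independent copies $(z_j,h_j)$, $j\le k$. Put $\Theta=k^{-1}\sum z_j$, $\xi=u\prod h_j$ and $t=\kappa\operatorname{dist}(\Theta,\Gamma)\le\kappa$. Then $w=\mathbb E(\Theta\otimes\xi)$ and $\mathbb E\|\xi\|_{q'}\le3^k$. Thus

$$\langle F,w\rangle=\mathbb E\langle F(\Theta+tz_0),\xi\rangle-\mathbb E\,t\langle Fz_0,\xi\rangle .$$

The first term is at least $-(1+\kappa)3^k\varepsilon$. Under the probability density $\prod h_j(\omega)$, the $z_j$ are independent and their common mean lies in $\Gamma$. Symmetrization and the type inequality give

$$\mathbb E\Big[t\prod_j h_j(\omega)\Big]\le2\kappa\tau k^{-1/p'} .$$

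Since $\int|Fz_0|u\,d\mu\le1$, we obtain (3.4).

By (3.4), the functional $v\mapsto\inf_{w\in\mathcal W}\{\beta\pi(v+w)+\langle F,w\rangle\}$ is finite and sublinear. A linear minorant defines an operator $\Phi:\tilde X\to Y^{**}$ with $\|\Phi\|\le\beta$ and $F+\Phi\ge0$ on $\Gamma$. Composing with the positive contractive projection of $Y^{**}$ onto $Y$, we may assume that $\Phi$ takes values in $Y$.

Then $(\Phi(0,\cdot),\Phi(1,0)^+)$ is a correction, so $c_Z(A)\le2\beta$. Take $k=\max\{1,\lfloor\log(1/\varepsilon)/\log9\rfloor\}$. ∎

**Lemma 3.5.** *Let $X$ and $Y=L^q(\mu)$, $q<\infty$, be infinite dimensional, and put $p=p_X$. There are a bounded closed convex set $Z\ni0$ with nonempty interior, satisfying Lemma 3.3(i), and operators $A_n$ such that*

$$\|A_n\|\le7,\qquad d_Z(A_n)\le e^{-n/(8q)},\qquad c_Z(A_n)\ge n^{-1/p'}/4 .$$

**Proof.** Fix $a\in X$ and $a^*\in X^*$ with $\|a\|=\|a^*\|=a^*(a)=1$. At stage $n$, let $V$ be the span of $a$ and all previously chosen vectors. Choose a closed finite-codimensional subspace $W$, annihilated by $a^*$ and all previously chosen functionals, such that $\|w\|\le3\|v+w\|$ for $v\in V$ and $w\in W$. This is achieved by also annihilating a finite set of functionals which norms $V$ up to a factor 2.

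By Lemma 2.2(iii), there are $x_1,\dots,x_n\in W$ with

$$\|\alpha\|_p/2\le\Big\|\sum\alpha_ix_i\Big\|\le\|\alpha\|_p .$$

For $\sigma\in\{-1,1\}^n$, put $u^n_\sigma=n^{-1/p}\sum\sigma_ix_i$. By the Hahn–Banach theorem, there is $t^n_\sigma\in X^*$ of norm at most 6 which vanishes on $V$ and satisfies $t^n_\sigma(x_i)=\sigma_in^{-1/p'}$.

Let $Z$ be the closed convex hull of $0$, the set $a+\frac1{12}B_{\ker a^*}$, and all the points $a+u_\sigma^n$. Identify $L^q(\{-1,1\}^n)$ with a sublattice of $Y$ which is the range of a positive contractive projection. Put

$$(A_ny)(\sigma)=\tfrac12a^*(y)-t_\sigma^n(y).$$

Among the generators of $Z$, only the points $a+u_\tau^n$ of stage $n$ can give negative values. There the value is $1/2-\langle\sigma,\tau\rangle/n$, which is negative with probability at most $e^{-n/8}$. This bounds $d_Z(A_n)$.

Given a correction, project it onto the sublattice. Use its $\sigma$th coordinate at $a+u_\sigma^n$, and average over $\sigma$. We get

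$$0\le-\tfrac12+(1+n^{1/p'})\|T\|+\|b\| ,$$

which gives the last bound. ∎

**Theorem 3.4.** *Let $Y=L^q(\mu)$ be infinite dimensional, with $1\le q<\infty$. The gap characterization holds for all problems whose sets $K(x)$, $x\in D$, contain balls of a common positive radius if and only if $X$ has type $p$ for some $p>1$.*

**Proof.** If $X$ has such a type, apply Lemma 3.4, after scaling, to $G(x)$ and $K(x)-x$, and then use Lemma 2.1. Otherwise $X$ is infinite dimensional and $p_X=1$, and Lemmas 3.5 and 3.3 give a counterexample. ∎

**Remark 3.1.** By Lemma 3.5, the logarithmic order in Lemma 3.4 is optimal when $X$ and $Y$ are infinite dimensional and $p=p_X$. Also, for infinite-dimensional $X=L^p$ and $Y=L^q$ with $p,q<\infty$, the two classes of constraints behave in opposite ways. The gap characterization holds for all orthant problems only when $p=1$, and for all problems in Theorem 3.4 only when $p>1$.

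## 4 Applications

Let $1<p<\infty$. By Theorem 3.1(ii), we may fix contractions $A_j$ on $\ell_p^{N_j}$ with $d(A_j)\to0$ and $c(A_j)\ge c_0>0$.

### 4.1 Monotone strong vector variational inequality problems

A mapping $G$ is *monotone* if $(G(x)-G(x'))(x-x')\in C$ for all $x,x'$. Monotonicity and a fixed constraint set do not restore the gap characterization.

**Theorem 4.1.** *Let $X=Y=\ell^p$ and $K(x)=B_X^+$ for all $x$. There is a continuous monotone $G$, bounded on bounded sets and linear if $p=2$, with the following properties.*

(i) *$S=\{0\}$. If $x\in B_X^+$ and $(G(x)+T)(y-x)+b\in C$ for all $y\in B_X^+$, then*
$$\|x\|\le\beta^{1/p}+2\beta/c_0,\qquad\beta=\|T\|+\|b\| .$$
*In particular, the problem is well-posed along every $e\in C$.*

(ii) *The gap function tends to zero along a sequence of disjoint unit vectors.*

**Proof.** Write

$$X=\ell^p\oplus_p\Big(\sum_j\ell_p^{N_j}\Big)_p,\qquad Y=\mathbb R\oplus_p\Big(\sum_{(n,j):\,n\le j}\ell_p^{N_j}\Big)_p .$$

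For $x=(s,u)$, define

$$G(x)(t,v)=\Big(\langle|u|^{p-1}\operatorname{sgn}u,\,v\rangle,\ \big(s_nA_jv_j-t_nA_ju_j\big)_{n\le j}\Big).$$

The first component is the derivative of $\|u\|^p/p$. The second is a bounded alternating bilinear mapping. This gives the stated continuity, boundedness, monotonicity and linearity. It also gives $G(0)=0$ and $G(x)x=(\|u\|^p,0)$.

Let $x,T,b$ be as in (i). Taking $y=0$ gives $\|u\|^p\le\beta$. Next fix $j$, and let $\lambda\ge0$ be a unit vector of $\ell_{p'}^j$ norming $(s_n)_{n\le j}$. Take $y=(0,v)$ with $v$ supported in the $j$th block. Apply the positive contraction $R:Y\to\ell_p^{N_j}$ given by $Rz=\sum_{n\le j}\lambda_nz_{n,j}$.

We obtain a correction of $\|(s_n)_{n\le j}\|_pA_j$ whose linear part has norm at most $\|T\|$ and whose constant part is $R(|b|+|Tx|)$. Hence $c_0\|(s_n)_{n\le j}\|_p\le2\beta$. Letting $j\to\infty$ proves (i).

If $x_n=(e_n,0)$, where $e_n$ is the $n$th coordinate vector, then the only nonzero components of $G(x_n)((t,v)-x_n)$ are $A_jv_j$ with $j\ge n$. So $r(x_n)\le\sup_{j\ge n}d(A_j)\to0$. ∎

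**Remark 4.1.** The estimate in (i) is pointwise. It therefore also covers uniformly small perturbations of $G$ and bounded direction fields $e(x)$.

### 4.2 Asymptotically positive operators

**Theorem 4.2.** *There is a contraction $A$ on $\ell^p$ such that $\|(Ax_n)^-\|\to0$ for every positive weakly null sequence $\{x_n\}$, although $A$ is not the sum of a positive operator and a compact operator.*

**Proof.** Let $A=\bigoplus_jA_j$. A weakly null sequence is bounded and tends to zero in norm on each block. Since $d(A_j)\to0$, the first assertion follows.

If $A+T$ were positive with $T$ compact, the compressions $T_j$ of $T$ to the blocks would tend to zero in norm and satisfy $A_j+T_j\ge0$. This contradicts $c(A_j)\ge c_0$. ∎
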